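# Sharp Ky Fan Rates for Tikhonov Regularization with Sparsity Constraints from Finitely Many Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear ill-posed problem whose operator satisfies a two-sided smoothing condition in a wavelet basis and whose solution lies in a ball of the Besov space $B^s_p$, with $0<p\le 2$ and $s>d(1/p-1/2)$. The data are $m$ orthonormal linear measurements with independent Gaussian errors of variance $\sigma^2$, and the reconstruction uses $n$ basis functions. We determine, up to constants and jointly in $\sigma$, $m$ and $n$, the smallest worst-case Ky Fan error over all reconstruction methods and all, possibly random, measurements chosen in advance. It is attained by Tikhonov regularization with a weighted $\ell_1$ penalty, applied to suitably constructed measurements. Below an explicit smoothness threshold, the rate has a regime that occurs neither for white noise data nor for exact data. We also find the optimal order for deterministic and for sequentially chosen measurements, in each case for all but one value of $s$.

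## 1 Introduction

Let $\mathbf A$ be a bounded linear operator between real Hilbert spaces $\mathcal X$ and $\mathcal Y$ for which the equation

$$\mathbf A\mathbf x=\mathbf y \tag{1}$$

is ill-posed. Instead of $\mathbf y$, an experiment delivers a vector

$$y^\sigma=P_m\mathbf A\mathbf x^\dagger+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_m), \tag{2}$$

where $\mathbf x^\dagger$ is the true solution and $P_m$ collects $m$ orthonormal linear functionals. The solution is then approximated with $n$ basis functions. We ask how $\sigma$, $m$ and $n$ together limit the accuracy.

Gerth and Ramlau [16] studied this model for an operator of smoothing order $\beta$ and a solution with $\|\mathbf x^\dagger\|_{B^s_p}\le\varrho$, $1\le p\le2$. By lifting the deterministic estimates of [9], they obtained for Tikhonov regularization with penalty $\alpha\sigma^2\|\cdot\|^p_{B^s_p}$ the Ky Fan error

$$\mathcal O\Big(\big(\sigma\sqrt{1+|\ln\sigma|+\alpha\varrho^p/2}\,\big)^{\frac{\varsigma}{\varsigma+\beta}}\varrho^{\frac{\beta}{\varsigma+\beta}}\Big),\qquad \varsigma=s+d\Big(\frac12-\frac1p\Big), \tag{3}$$

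see [16, Theorem 6.4], and [15] for the general lifting principle. In (3), $m$ and $n$ are fixed. If $m$ is traced through the proof, it replaces the $1$ under the root, so the bound deteriorates as measurements are added. The analysis for growing $m$ and $n$ is left open in [16].

Two limiting cases are well understood. For white noise data, that is $m=\infty$, minimax rates over Besov balls are given in [11, 20], and rates for Besov penalties in [2, 19, 27]. For $\sigma=0$, the optimal error of $m$ deterministic measurements is a Gelfand width [21, 26], and the corresponding methods are those of compressed sensing [1, 12]. Noise and discretization are treated together for Hilbert scales, that is $p=2$, in [22]. Further results concern prescribed types of measurements: sharp rates in $\sigma$ and $m$ for point values of the unknown itself [10], minimax rates for $\ell_1$ regularization with random point values of the data [23], and sample complexity bounds for sparse ill-posed problems [3]. In finite dimensions, undersampling is known to amplify noise [5, 8, 13], even when the measurements are chosen sequentially [4].

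We show that for $\varrho=1$, $\sigma\le1$, $0<p\le2$ and $\varsigma>0$, the best worst-case Ky Fan error over all random choices of $P_m$ and all reconstruction methods has the order

$$\max\Big\{m^{-\frac sd},\ \ \sigma^{\frac{s}{s+\beta+d/2}},\ \ \big(\sigma\sqrt L\big)^{\frac{\varsigma}{\varsigma+\beta}},\ \ \Big(\frac{\sigma L^{\nu}}{\sqrt m}\Big)^{\frac{\varsigma}{\varsigma+\beta+d/2}},\ \ n^{-\frac\varsigma d}\Big\}. \tag{4}$$

Here $L=1+|\ln\sigma|$, and $\nu=1/2$ except at $s=s_1:=(\beta+d)(2/p-1)$, where $\nu=1$. The operator only has to satisfy the two-sided smoothing condition used in [16], in a basis with about $2^{jd}$ elements on scale $j$. The first three terms of (4) are the rates of the two limiting cases, and the last is the truncation error. For $s<s_1$, the fourth term exceeds all the others by a power of $\sigma$ on a whole range of $m$ and $n$. To our knowledge, this regime and the joint rate (4) are new for $p<2$.

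The rate is attained by a Tikhonov functional with sparsity constraint. In contrast to [16], we construct the measurements, and the penalty is a weighted $\ell_1$ norm for every $p$. Its weights are chosen a priori.

Section 2 fixes the model. Section 3 collects facts on Besov balls and Gaussian matrices, and Section 4 defines the minimal Ky Fan errors. A general error estimate is proved in Section 5. Section 6 contains the lower bounds, the parameter choice and the main result, Theorem 6.4. In Section 7 we compare the rates with (3).

## 2 Statement of the problem

Let $\{\psi_\lambda:\lambda\in\Lambda\}$ be an orthonormal basis of $\mathcal X$ in which every index has a scale $|\lambda|\in\{0,1,\dots\}$. We assume that, for some $d\in\mathbb N$, the number $N_j$ of indices on scale $j$ satisfies

$$2^{jd}\le N_j\le C_\Lambda2^{jd}. \tag{5}$$

Periodized wavelets on the $d$-dimensional torus are the standard example. The coefficients of $\mathbf x$ on scale $j$ form a vector $x_j\in\mathbb R^{N_j}$. We write $\|\cdot\|$ for Hilbert space and operator norms and $\|\cdot\|_p$ for the $\ell_p$ (quasi-)norm. For $p>1$ we put $p'=p/(p-1)$.

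Let $\beta>0$ and $D\psi_\lambda=2^{-\beta|\lambda|}\psi_\lambda$. The smoothing condition, equation (38) in [16], requires constants $0<A_l\le A_u$ with

$$A_l\|D\mathbf h\|\le\|\mathbf A\mathbf h\|\le A_u\|D\mathbf h\|\qquad\text{for all }\mathbf h\in\mathcal X. \tag{6}$$

Let $0<p\le2$ and $\varsigma=s+d(1/2-1/p)>0$. The solution belongs to

$$\mathcal B_\varrho=\{\mathbf x:\|\mathbf x\|_{B^s_p}\le\varrho\},\qquad\|\mathbf x\|_{B^s_p}^p=\sum_{j\ge0}2^{j\varsigma p}\|x_j\|_p^p. \tag{7}$$

These assumptions, together with $0<\sigma\le\varrho$, hold throughout the paper.

A *device* is a map $P_m\mathbf y=(\langle\mathbf y,v_i\rangle)_{i=1}^m$ with orthonormal $v_1,\dots,v_m\in\mathcal Y$. Equivalently, $P_mP_m^*=I$. We call it

- *fixed* if the $v_i$ are deterministic,
- *random* if they are measurable functions of a random seed independent of $\xi$,
- *sequential* if $v_i$ may depend measurably on the seed and on $y^\sigma_1,\dots,y^\sigma_{i-1}$.

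Let $\mathcal X_n$ be the span of all $\psi_\lambda$ with $|\lambda|\le j_n$, where $n$ denotes its dimension. Thus $2^{j_nd}\le n\le2C_\Lambda2^{j_nd}$. Let $T_n:\mathcal X\to\mathbb R^n$ be the corresponding coefficient map. We identify $x\in\mathbb R^n$ with $T_n^*x$ and put $A=P_m\mathbf AT_n^*$. An *estimator* is a measurable function of seed and data with values in $\mathcal X_n$. Note that the data (2) are generated by $\mathbf x^\dagger$ itself and not by its truncation.

Our estimator is

$$x^{\rm MAP}\in\operatorname*{argmin}_{x\in\mathbb R^n}\ \|Ax-y^\sigma\|^2+\sum_{j\le j_n}w_j\|x_j\|_1,\qquad w_j\in(0,\infty], \tag{8}$$

where $w_j=\infty$ imposes $x_j=0$. It is the maximum a posteriori solution for the prior density proportional to $\exp(-\sum_jw_j\|x_j\|_1/(2\sigma^2))$. The weights $w_j=\hat\alpha2^{j(\tilde s-d/2)}$ give the Besov prior $B^{\tilde s}_1$. If the minimizer is not unique, we take the one of least Euclidean norm.

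The letters $c,C$ denote positive constants that depend only on $d,s,p,\beta,A_l,A_u,C_\Lambda$. In bounds for the Ky Fan metric they may also depend on $\varrho$. We write $a\asymp b$ for $cb\le a\le Cb$, and set

$$\delta=\sigma/\varrho,\qquad L=1+|\ln\delta|.$$

Dividing data, solution and weights by $\varrho$ leads to the same problem with radius $1$ and noise level $\delta$. All proofs use this normalization.

## 3 Besov spaces and random matrices

### 3.1 Sparsity of Besov balls

For a target accuracy $0<\varepsilon\le1/2$, define real numbers $0<J\le K$ by

$$2^{-Js}=\varepsilon=2^{-K\varsigma}. \tag{9}$$

We call a scale $j$ *coarse* if $j\le J$, *intermediate* if $J<j\le K$, and *fine* if $j>K$. Let $\kappa=\varsigma p/(2-p)$ and $t_J=\varepsilon2^{-Jd/2}$. For real $j\in[J,K]$ put

$$t_j=t_J2^{\kappa(j-J)},\qquad k_j=\varepsilon^2/t_j^2,\qquad\ell_j=1+j-J. \tag{10}$$

Here $t_j$ will be a threshold and $k_j$ a sparsity level. For $p=2$ we set $\kappa=\infty$; then $K=J$ and there are no intermediate scales. For $p<2$,

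$$t_j^{2-p}2^{-j\varsigma p}=\varepsilon^2,\qquad t_K=\varepsilon,\qquad1\le k_j=2^{Jd-2\kappa(j-J)}\le2^{Jd}. \tag{11}$$

Indeed, the first expression does not depend on $j$, and at $j=J$ it equals $\varepsilon^{2-p}2^{-Jsp}=\varepsilon^2$. The other two statements follow from it.

**Lemma 3.1.** *Let $\mathbf x\in\mathcal B_1$ and $a_j=2^{j\varsigma p}\|x_j\|_p^p$, so that $\sum_ja_j\le1$. Then $\sum_{j>K}\|x_j\|^2\le\varepsilon^2$. On an intermediate scale, let $S_j$ be the set of positions at which $x_j$ exceeds $t_j$ in modulus, and let $z_j$ be $x_j$ with these entries set to zero. Then*

$$t_j^2\,\#S_j+\|z_j\|^2\le\varepsilon^2a_j,\qquad\text{and}\qquad\|z_j\|_1\le\varepsilon a_j\sqrt{k_j}\quad\text{if }p\le1.$$

*Proof.* The first claim follows from $\|x_j\|^2\le\|x_j\|_p^2\le2^{-2j\varsigma}a_j$. For the second, sum the inequality $\min\{t_j,|v|\}^2\le t_j^{2-p}|v|^p$ over the entries $v$ of $x_j$ and use (11). For $p\le1$ we have $\|z_j\|_1\le t_j^{1-p}\|x_j\|_p^p=\varepsilon^2a_j/t_j$. □

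### 3.2 Gaussian matrices

If $g$ is a standard Gaussian vector and $F$ is $1$-Lipschitz, then $\mathbb P(F(g)>\mathbb EF(g)+t)\le e^{-t^2/2}$, see [14, Chapter 8]. In particular, for a matrix $U$ with Frobenius norm $\|U\|_F$,

$$\mathbb P\big(\|Ug\|>\|U\|_F+t\|U\|\big)\le e^{-t^2/2}. \tag{12}$$

We say that a matrix $G$ has the *restricted isometry property of order $k$* if

$$\tfrac12\|v\|\le\|Gv\|\le2\|v\|\quad\text{for all }v\text{ with at most }k\text{ nonzero entries}. \tag{13}$$

The identity matrix has it for every $k\in\mathbb N$. The next two lemmas are standard in compressed sensing.

**Lemma 3.2.** *If (13) holds, then for all $v$*

$$\|Gv\|\le2\|v\|+2k^{-1/2}\|v\|_1,\qquad\|v\|\le2\|Gv\|+5k^{-1/2}\|v\|_1.$$

*Proof.* Order the entries of $v$ by decreasing modulus and split them into consecutive groups $v^0,v^1,\dots$ of size $k$, the last one possibly smaller. For $i\ge1$ we have $\|v^i\|\le k^{-1/2}\|v^{i-1}\|_1$. Hence $\Sigma:=\sum_{i\ge1}\|v^i\|\le k^{-1/2}\|v\|_1$. Now $\|Gv\|\le2\|v^0\|+2\Sigma$, and $\|v\|\le2\|Gv^0\|+\Sigma\le2\|Gv\|+5\Sigma$. □

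**Lemma 3.3.** *There is an absolute constant $C_R\ge2$ with the following property. Let $\Gamma\in\mathbb R^{M\times N}$ have independent standard Gaussian entries and put $G=\Gamma/\sqrt M$. Let $u>0$, $1\le k\le M\le N$ and $M\ge C_R(k\ln(eN/k)+u)$. Then each of the following statements fails with probability at most $2e^{-u}$:*

*(i) $\|G\|\le3\sqrt{N/M}$;*

*(ii) $G$ satisfies (13);*

*(iii) $\|Gz\|\le2\|z\|$, for a vector $z$ given in advance;*

*(iv) if $1<p\le2$, then $\|Gv\|\le C(\|v\|+N^{1/p'}M^{-1/2}\|v\|_p)$ for all $v$.*

*Proof.* Statement (ii) is [14, Theorem 9.2]. For the others we apply Gaussian concentration with $t=\sqrt M$, so that $e^{-t^2/2}\le e^{-u}$, to a $1$-Lipschitz function of $\Gamma$. For (i) the function is $\|\Gamma\|$, whose mean is at most $\sqrt M+\sqrt N$ [25, Theorem 7.3.1]. For (iii) it is $\|\Gamma z\|/\|z\|$, whose mean is at most $\sqrt M$.

For (iv) it is $\sup_{v\in\mathcal U}\|\Gamma v\|$, where $\mathcal U=\{v:\|v\|+N^{1/p'}M^{-1/2}\|v\|_p\le1\}$. Since $\mathcal U$ lies in the unit ball, Chevet's inequality [25, Theorem 8.7.1] bounds the mean by $C(\sqrt M+\mathbb E\sup_{v\in\mathcal U}\langle g,v\rangle)$. The last expectation is at most $\sqrt MN^{-1/p'}\mathbb E\|g\|_{p'}\le C\sqrt M$. □

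## 4 The Ky Fan metric

**Definition 4.1.** *The Ky Fan distance of two $\mathcal X$-valued random variables is*

$$\rho_K(X_1,X_2)=\inf\{t>0:\mathbb P(\|X_1-X_2\|>t)<t\}.$$

*The minimal error for random devices is*

$$\mathcal R^{\rm ran}(\sigma,m,n)=\inf_{P_m,\ \hat x}\ \sup_{\mathbf x^\dagger\in\mathcal B_\varrho}\rho_K(\hat x,\mathbf x^\dagger),$$

*where the infimum runs over all random devices and all estimators, and the probability refers to seed and noise. The quantities $\mathcal R^{\rm fix}$ and $\mathcal R^{\rm seq}$ are defined in the same way with fixed and sequential devices.*

Clearly $\mathcal R^{\rm seq}\le\mathcal R^{\rm ran}\le\mathcal R^{\rm fix}\le1$. The definition also gives the implications

$$\begin{aligned}\mathbb P(\|X_1-X_2\|>a)\le b\quad&\Longrightarrow\quad\rho_K(X_1,X_2)\le\max\{a,b\},\\ \mathbb P(\|X_1-X_2\|>a)\ge b\quad&\Longrightarrow\quad\rho_K(X_1,X_2)\ge\min\{a,b\}.\end{aligned} \tag{14}$$

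To bound such probabilities from below we use the inequalities of Bretagnolle–Huber and Fano for the Kullback–Leibler divergence, see [24, Chapter 2].

**Proposition 4.2.** *For probability measures $\mathbb P,\mathbb Q$ and an event $F$,*

$$\mathbb P(F)+\mathbb Q(F^c)\ge\tfrac12e^{-{\rm KL}(\mathbb P\|\mathbb Q)},\qquad\mathbb P(F)\ln\frac1{\mathbb Q(F)}\le{\rm KL}(\mathbb P\|\mathbb Q)+\ln2.$$

In this form, the second inequality follows by applying the data processing inequality to the indicator of $F$.

## 5 Convergence of maximum a posteriori solutions with multilevel measurements

We first consider a single scale. The argument follows the usual analysis of the Lasso [7]. As in [6], we allow some noise correlations to exceed the threshold, which avoids a superfluous logarithm.

**Lemma 5.1.** *Let $G$ satisfy (13), let $x$ be supported in $S$, and let $\tilde y=Gx+b+\zeta$. For $t>0$ put*

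$$\eta=\big\|(|G^T\zeta|-t)_+\big\|,\qquad H=2\eta+8t\sqrt{\#S},$$

*where modulus and positive part act entrywise. If $\max\{\|b\|,H\}\le t\sqrt k/5$, then every minimizer $\hat x$ of $v\mapsto\|Gv-\tilde y\|^2+4t\|v\|_1$ satisfies*

$$\|\hat x-x\|\le20\|b\|+32H.$$

*Proof.* Let $h=\hat x-x$. Comparing the functional at $\hat x$ and at $x$ gives

$$\|Gh\|^2\le2\langle Gh,b\rangle+2\langle h,G^T\zeta\rangle+4t\big(2\|h_S\|_1-\|h\|_1\big).$$

We have $2\langle Gh,b\rangle\le\frac12\|Gh\|^2+2\|b\|^2$, $\langle h,G^T\zeta\rangle\le t\|h\|_1+\eta\|h\|$ and $\|h_S\|_1\le\sqrt{\#S}\,\|h\|$. Therefore

$$\tfrac12\|Gh\|^2+2t\|h\|_1\le Z:=2\|b\|^2+H\|h\|.$$

By Lemma 3.2 and the hypothesis,

$$\|h\|\le2\sqrt{2Z}+\frac{5Z}{2t\sqrt k}\le2\sqrt{2Z}+\|b\|+\tfrac12\|h\|.$$

It follows that $\|h\|\le10\|b\|+4\sqrt{2H\|h\|}\le10\|b\|+\frac12\|h\|+16H$. □

Next we construct the device. Measuring the scales separately is a familiar idea from the theory of widths and from compressed sensing [1, 12, 26]. Here it has to be realized by orthonormal functionals on $\mathcal Y$, although $\mathbf A$ may couple the scales.

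**Definition 5.2.** *An allocation consists of integers $0\le m_j\le N_j$, $j\le j_n$, with $\sum_jm_j\le m$, and of numbers $0<f_j\le m_j/N_j$ for the scales with $m_j\ge1$. For these scales put*

$$\gamma_j=\tfrac13A_l2^{-\beta j}\sqrt{f_j}.$$

*Let $G_j=I$ if $m_j=N_j$. Otherwise let $G_j=\Gamma_j/\sqrt{m_j}$ with independent standard Gaussian matrices $\Gamma_j\in\mathbb R^{m_j\times N_j}$, and replace $G_j$ by zero if $\|G_j\|>3\sqrt{N_j/m_j}$.*

Thus scale $j$ receives $m_j$ measurements, which retain a fraction of order $f_j$ of its signal energy.

**Lemma 5.3.** *For every allocation there is a random device, with seed $(G_j)_j$, such that*

$$P_m\mathbf A\mathbf x=(\gamma_jG_jx_j)_j+R\mathbf x\qquad\text{for all }\mathbf x\in\mathcal X.$$

*Here the block vector is filled up with zeros to length $m$, the operator $R$ vanishes on $\mathcal X_n$, and $\|R\|\le\gamma_j$ for all $j$ with $m_j\ge1$. The construction does not involve $\sigma,\varrho,s,p$ except through the allocation.*

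*Proof.* Let $B\in\mathbb R^{m\times n}$ be the matrix $x\mapsto(\frac13\sqrt{f_j}G_jx_j)_j$, filled up with zero rows. Then $\|B\|\le1$. Choose $j'\ge j_n$ such that $A_u2^{-\beta j'}\le\gamma_j$ for all $j$ with $m_j\ge1$. Let $\mathcal X'$ be the span of the scales up to $j'$, and let $\Pi'$ be the orthogonal projector onto it.

Define $Q:\mathcal Y\to\mathbb R^m$ by $Q\mathbf A\mathbf h=A_lBT_nD\mathbf h$ for $\mathbf h\in\mathcal X'$, and by $Q=0$ on $(\mathbf A\mathcal X')^\perp$. By (6), $Q$ is well defined and $\|Q\|\le1$. Since $\mathbf A$ is injective, $(\mathbf A\mathcal X')^\perp$ has infinite dimension. Let $V$ be a fixed device whose $m$ vectors lie in this space. Following the dilation of Halmos [17], set

$$P_m=Q+(I-QQ^*)^{1/2}V.$$

From $QV^*=0$ and $VV^*=I$ we get $P_mP_m^*=I$. Moreover, $P_m$ depends continuously on $B$, and $P_m=Q$ on $\mathbf A\mathcal X'$. The representation therefore holds with $R=P_m\mathbf A(I-\Pi')$, and $\|R\|\le A_u2^{-\beta j'}$ by (6). □

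With the notation of Section 3.1, put

$$\theta_j=\frac{\delta^22^{2\beta j}\ell_j}{t_j^2}\quad(J\le j\le K),\qquad\bar w_j=\tfrac49A_l^2\,\varepsilon^{1+\beta/s}\,2^{-(\beta+d/2)j}\quad(j\ge0). \tag{15}$$

**Theorem 5.4.** *There are constants $C_1\ge1$ and $C$ such that the following holds. Let $\varrho=1$, $0<\varepsilon\le1/2$, $K\le j_n$ and $\theta_J\le1$. Suppose that the allocation and the weights satisfy*

*(H1) $m_j=N_j$, $f_j=1$ and $w_j\le\bar w_j$ on the coarse scales;*

*(H2) $m_j\ge\min\{N_j,C_1k_j\ell_j\}$, $f_j\ge C_1\theta_j$ and $w_j=4\gamma_j^2t_j$ on the intermediate scales;*

*(H3) $m_j=0$ or $w_j=\infty$ on each fine scale $j\le j_n$.*

*Then, with the device of Lemma 5.3,*

$$\mathbb P\big(\|x^{\rm MAP}-\mathbf x^\dagger\|>C\varepsilon\big)\le\varepsilon\qquad\text{for every }\mathbf x^\dagger\in\mathcal B_1. \tag{16}$$

*Suppose in addition that*

*(H4) $m_j\ge\min\{N_j,\varepsilon^{-2}2^{j(d-2s)}\}$ on the intermediate scales.*

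*Then (16) also holds for one fixed realization of the device.*

*Proof.* The functional (8) splits into a sum over the scales. On the fine scales its minimizer vanishes by (H3). By Lemma 3.1, these scales, including those beyond $j_n$, contribute at most $\varepsilon$ to the error.

For $j\le K$, the block $x_j^{\rm MAP}$ minimizes $\|G_jv-\tilde y_j\|^2+w_j\gamma_j^{-2}\|v\|_1$, where

$$\tilde y_j=G_jx_j^\dagger+r_j+\zeta_j,\qquad r_j=(R\mathbf x^\dagger)_j/\gamma_j,\qquad\zeta_j=\delta\xi_j/\gamma_j.$$

Here $\xi_j$ is the $j$-th block of $\xi$. Since $K\le j_n$, Lemmas 5.3 and 3.1 give

$$\sum_{j\le K}\|r_j\|^2\le\|\mathbf x^\dagger-T_n^*T_n\mathbf x^\dagger\|^2\le\varepsilon^2. \tag{17}$$

Put $u=\ln(8(K+1)/\varepsilon)$. By (9), $u\le C(1+J)$.

*Step 1: the coarse scales.* Here $x_j^{\rm MAP}$ arises from $\tilde y_j$ by soft thresholding at the level $w_j/(2\gamma_j^2)$. By (H1),

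$$\|x_j^{\rm MAP}-\tilde y_j\|\le\sqrt{N_j}\,\frac{\bar w_j}{2\gamma_j^2}\le C\varepsilon2^{-\beta(J-j)}.$$

The coarse blocks of $\xi$ have at most $C2^{Jd}$ entries in total, and $u\le C2^{Jd}$. By (12), outside an event of probability $e^{-u}$,

$$\sum_{j\le J}\|\zeta_j\|^2\le C\delta^22^{2\beta J}2^{Jd}=C\theta_J\varepsilon^2.$$

Together with (17), the coarse scales contribute at most $C\varepsilon$ to the error.

*Step 2: the matrices on the intermediate scales.* Let $j$ be intermediate. For all integers $q$ with $2^{J-j}k_j\le q\le N_j$ we have

$$q\ln(eN_j/q)+u\le Cq\ell_j. \tag{18}$$

Indeed, $N_j/q\le C_\Lambda2^{(d+2\kappa+1)(j-J)}$ by (5) and (11), which bounds the first term. That term increases in $q\in[1,N_j]$, so it is at least $\ln(eN_j)\ge1+J\ln2\ge cu$. This bounds the second term.

Let $k_j'=\lceil C_2k_j\rceil$. The constant $C_2\ge1$ is fixed in Step 4, and $C_1$ is chosen large after that. We claim that, outside an event of probability $6e^{-u}$,

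$$G_j\text{ satisfies (13) with }k=k_j',\qquad\|G_jz_j\|\le C\varepsilon\sqrt{a_j}. \tag{19}$$

Here $z_j$ and $a_j$ are the quantities of Lemma 3.1 for $\mathbf x^\dagger$, and $C$ does not depend on $C_1$ or $C_2$.

If $m_j=N_j$, then $G_j=I$ and the claim is clear. Otherwise $C_1k_j\ell_j\le m_j<N_j$. For large $C_1$ we then have $k_j'\le m_j$, and (18) with $q=k_j'$ shows that Lemma 3.3 applies. Its statements (i)–(iii) and Lemma 3.1 yield (19).

Under (H4), the exceptional event can be chosen independently of $\mathbf x^\dagger$. For $p\le1$, statements (i) and (ii), together with Lemmas 3.1 and 3.2, already give $\|G_jz_j\|\le4\varepsilon\sqrt{a_j}$. For $p>1$ we use (iv) in place of (iii). Since $2d/p'=d-2s+2\varsigma$, condition (H4) gives

$$\frac{N_j^{2/p'}}{m_j}\|z_j\|_p^2\le C\varepsilon^2\,2^{j(2d/p'+2s-d-2\varsigma)}a_j^{2/p}\le C\varepsilon^2a_j,$$

and (19) follows again.

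*Step 3: the noise on the intermediate scales.* Condition on a device satisfying (19), and let $q=\lceil2^{J-j}k_j\rceil\le\min\{k_j',N_j\}$. Every submatrix formed by $q$ columns of $G_j$ has norm at most $2$ and Frobenius norm at most $2\sqrt q$. There are at most $(eN_j/q)^q$ such submatrices. By (12), (18) and a union bound, outside an event of probability $e^{-u}$,

$$\max_{\#I=q}\|(G_j^T\zeta_j)_I\|^2\le Cq\,\frac{\delta^2\ell_j}{\gamma_j^2}\le Cq\,t_j^2\,\frac{\theta_j}{f_j}\le qt_j^2.$$

The last step uses (H2) with $C_1$ large. Hence fewer than $q$ entries of $G_j^T\zeta_j$ exceed $t_j$ in modulus.

Let $\eta_j=\|(|G_j^T\zeta_j|-t_j)_+\|$. If $q=1$, then $\eta_j=0$. If $q\ge2$, then $q\le2^{1+J-j}k_j$ and $\eta_j^2\le qt_j^2$. In both cases

$$\eta_j^2\le2^{1+J-j}\varepsilon^2. \tag{20}$$

*Step 4: summation.* We apply Lemma 5.1 with $x=x_j^\dagger-z_j$, $b=G_jz_j+r_j$, $t=t_j$ and $k=k_j'$. By Lemma 3.1, (17), (19) and (20),

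$$\|b\|+H\le C\big(\varepsilon\sqrt{a_j}+\varepsilon2^{(J-j)/2}+\|r_j\|\big)\le C_3\varepsilon,$$

where $C_3\ge1$ does not depend on $C_1$ or $C_2$. Since $t_j\sqrt{k_j'}\ge\sqrt{C_2}\,\varepsilon$, the hypothesis of Lemma 5.1 holds for $C_2=25C_3^2$. Adding $\|z_j\|\le\varepsilon\sqrt{a_j}$ to the bound of that lemma, we obtain

$$\|x_j^{\rm MAP}-x_j^\dagger\|^2\le C\big(\varepsilon^2a_j+\varepsilon^22^{J-j}+\|r_j\|^2\big).$$

The sum over the intermediate scales is at most $C\varepsilon^2$.

There are at most $K$ intermediate scales, so all exceptional events together have probability at most $(7K+1)e^{-u}\le\varepsilon$. This proves (16). Under (H4), with positive probability the device satisfies (19) for all intermediate $j$ and all $\mathbf x^\dagger\in\mathcal B_1$ at once. Steps 1, 3 and 4 apply to any such realization. □

## 6 Convergence rates

Two values of the smoothness play a special role:

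$$s_0=(2\beta+d)\Big(\frac1p-\frac12\Big),\qquad s_1=(2\beta+2d)\Big(\frac1p-\frac12\Big).$$

Since $\kappa=s/(2/p-1)-d/2$, the number $\kappa-\beta$ has the sign of $s-s_0$, and $\kappa-\beta-d/2$ has the sign of $s-s_1$. Let $\nu=1$ if $s=s_1$ and $\nu=1/2$ otherwise, and let $\vartheta=\varsigma/(\varsigma+\beta+d/2)$. Define

$$\begin{gathered}E_1=m^{-s/d},\qquad E_2=\delta^{\frac s{s+\beta+d/2}},\qquad E_3=\big(\delta\sqrt L\big)^{\frac\varsigma{\varsigma+\beta}},\\ E_4=\Big(\frac{\delta L^\nu}{\sqrt m}\Big)^{\vartheta},\qquad E_5=n^{-\varsigma/d},\qquad E=\max\{E_1,\dots,E_5\}.\end{gathered} \tag{21}$$

For $p>1$ we also need $E_6=m^{-\varsigma p'/(2d)}$. All these numbers are at most $1$, because $\delta L\le1$.

### 6.1 Lower bounds

Consider a sequential device, and let $\mathbb P_{\mathbf x}$ be the joint law of seed and data when the solution is $\mathbf x$. Multiplying the conditional densities of the $m$ observations gives

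$$\frac{d\mathbb P_{\mathbf x}}{d\mathbb P_0}=\exp\Big(\delta^{-2}\sum_{i=1}^m\big(y^\sigma_i\langle\mathbf A\mathbf x,v_i\rangle-\tfrac12\langle\mathbf A\mathbf x,v_i\rangle^2\big)\Big). \tag{22}$$

Under $\mathbb P_0$, the observation $y^\sigma_i$ is centred and independent of $v_i$. Hence

$${\rm KL}(\mathbb P_0\|\mathbb P_{\mathbf x})=\frac{\mathbb E_0\|P_m\mathbf A\mathbf x\|^2}{2\delta^2}.$$

For a random device, ${\rm KL}(\mathbb P_{\mathbf x}\|\mathbb P_0)$ has the same value.

Put $\mu_\lambda=\mathbb E_0\|P_m\mathbf A\psi_\lambda\|^2$. By (6), $\mathbf AD^{-1}$ extends to an operator of norm at most $A_u$. Applying its adjoint to a unit vector $v$ gives $\sum_\lambda2^{2\beta|\lambda|}\langle\mathbf A\psi_\lambda,v\rangle^2\le A_u^2$. Together with $\|P_m\|\le1$, this shows

$$\mu_\lambda\le A_u^22^{-2\beta|\lambda|},\qquad\sum_\lambda2^{2\beta|\lambda|}\mu_\lambda\le A_u^2m. \tag{23}$$

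The second inequality is a weighted version of the sensing budget used in [4, 8]. The use of a Gaussian prior in the next proof is also classical, see [18].

**Proposition 6.1.** *Let $E_4'=(\delta\sqrt{L/m})^\vartheta$. Then $\mathcal R^{\rm seq}\ge c\max\{E_1,E_2,E_3,E_4',E_5\}$.*

*Proof.* Let $\hat x$ be any estimator. For each term we exhibit a solution in $\mathcal B_1$ to which the second implication in (14) applies.

*The terms $E_1$ and $E_2$.* Let $j\ge0$ be the smallest scale for which

$$2^{jd}\ge2m\qquad\text{or}\qquad A_u2^{-j(s+\beta+d/2)}\le\delta.$$

Then $2^{-js}\ge c\max\{E_1,E_2\}$. Put $N=N_j$ and $\tau=\frac122^{-j\varsigma}N^{-1/p}\le2^{-j(s+d/2)}$. Let the solution be $X\sim\mathcal N(0,\tau^2I_N)$, supported on scale $j$. By Markov's inequality, $\|X\|\le2\tau\sqrt N$ with probability at least $3/4$. In that case $X\in\mathcal B_1$ by Hölder's inequality.

By (22), the law of $X$ given seed and data is Gaussian with inverse covariance $\tau^{-2}I+\delta^{-2}U^TU$, where $U$ is the restriction of $P_m\mathbf A$ to scale $j$. The matrix $U$ has rank at most $m$ and norm at most $A_u2^{-\beta j}$. In either of the two cases defining $j$, the covariance therefore has $q=\lceil N/2\rceil$ eigenvalues of size at least $\tau^2/2$.

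The projection of $X$ onto the corresponding eigenvectors has conditional density at most $(\pi\tau^2)^{-q/2}$. A ball of radius $r$ in $\mathbb R^q$ has volume at most $(2\pi er^2/q)^{q/2}$. For $r=\tau\sqrt N/16\ge c2^{-js}$ we conclude that

$$\mathbb P(\|\hat x-X\|\le r)\le(e/64)^{q/2}\le1/4.$$

So with probability at least $1/2$ we have both $X\in\mathcal B_1$ and $\|\hat x-X\|>r$. Hence some $\mathbf x\in\mathcal B_1$ satisfies $\mathbb P_{\mathbf x}(\|\hat x-\mathbf x\|>r)\ge1/2$.

*The terms $E_3$ and $E_4'$.* Let $E'=\max\{E_3,E_4'\}$ and $c_0=\min\{1,\sqrt\vartheta/A_u\}$. Let $j\ge0$ be the smallest scale with $a:=2^{-j\varsigma}\le c_0E'$. Then $a\ge cE'$. By (23), some index on this scale satisfies

$$\mu_\lambda\le A_u^22^{-2\beta j}\min\{1,m2^{-jd}\}.$$

For $\mathbf x=a\psi_\lambda\in\mathcal B_1$ we obtain

$${\rm KL}(\mathbb P_0\|\mathbb P_{\mathbf x})\le\frac{A_u^2}{2\delta^2}\min\big\{a^{2(\varsigma+\beta)/\varsigma},\ ma^{2/\vartheta}\big\}\le\tfrac12A_u^2c_0^2L\le\tfrac12\vartheta L.$$

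Apply the first inequality of Proposition 4.2 to the event $\{\|\hat x\|\ge a/2\}$. For one of the solutions $0$ and $\mathbf x$, the error exceeds $a/3$ with probability at least $\frac14e^{-\vartheta L/2}$. This probability is at least $cE'$, because

$$E'\le(\delta\sqrt L)^\vartheta,\qquad\delta\sqrt L=e^{1-L}\sqrt L\le e^{(1-L)/2}.$$

*The term $E_5$.* For $|\lambda|=j_n+1$, the element $2^{-|\lambda|\varsigma}\psi_\lambda\in\mathcal B_1$ has distance at least $2^{-\varsigma}E_5$ from $\mathcal X_n$. □

At $s=s_1$, a number of scales proportional to $L$ compete for the budget (23). This produces the additional logarithm in $E_4$.

**Proposition 6.2.** *If $s=s_1$, then $\mathcal R^{\rm ran}\ge cE_4$.*

*Proof.* Here $p<2$ and $\kappa=\beta+d/2$. We use the notation of Section 3.1 with $\varepsilon=c_0E_4$, where $c_0\le1/e$ will be chosen small. Put

$$\Delta=K-J=(1/\varsigma-1/s)\log_2(1/\varepsilon).$$

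Since $\delta L\le\min\{1,e^{1-L/2}\}$, we have $\ln(1/\varepsilon)\ge\max\{\ln(1/c_0),\vartheta L/2\}$. Thus $L\le C\Delta$ with $C$ independent of $c_0$, and $\Delta\ge16$ for small $c_0$.

The interval $[J+\Delta/2,K]$ contains at least $\Delta/4$ integers. By (23), one of them satisfies

$$\sum_{|\lambda|=j}\mu_\lambda\le4A_u^2\,m\,2^{-2\beta j}/\Delta.$$

Let $k=\lfloor k_j\rfloor\ge k_j/2$. Let $X$ be uniformly distributed over the vectors on scale $j$ that have exactly $k$ nonzero entries, each equal to $\pm t_j$. By (11), $X\in\mathcal B_1$. Moreover,

$$t_j^22^{-(2\beta+d)j}=t_K^22^{-(2\beta+d)K}=\varepsilon^{2/\vartheta}\le c_0^2\delta^2L^2/m.$$

The entries of $X$ are centred and uncorrelated, so

$$\mathbb E\,{\rm KL}(\mathbb P_X\|\mathbb P_0)=\frac{kt_j^2}{2\delta^2N_j}\sum_{|\lambda|=j}\mu_\lambda\le\frac{2A_u^2c_0^2kL^2}{\Delta}\le Cc_0^2k\Delta.$$

Let $r=t_j\sqrt k/4\ge\varepsilon/6$. Two values of $X$ in a common ball of radius $r$ differ in at most $k/4$ positions, so their supports share at least $3k/4$ positions. The support of $X$ contains $i$ prescribed positions with probability at most $(k/N_j)^i$, and $k/N_j\le2^{-\Delta/2}$. Hence every ball of radius $r$ contains $X$ with probability at most

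$$2^k(k/N_j)^{3k/4}\le2^{-k\Delta/4}.$$

Apply the second inequality of Proposition 4.2 to the event $\{\|\hat x-X\|\le r\}$. For $\mathbb P$ take the joint law of $X$, seed and data. For $\mathbb Q$ take the product of the law of $X$ and $\mathbb P_0$. For small $c_0$ this gives

$$\mathbb P(\|\hat x-X\|\le r)\le\frac{Cc_0^2k\Delta+\ln2}{(k\Delta/4)\ln2}\le\frac12.$$

So for some value of $X$ the error exceeds $r$ with probability at least $1/2$, and (14) applies. □

The last obstruction concerns fixed devices only. It is the known lower bound for Gelfand widths at small smoothness, see [26]. We include its short proof.

**Proposition 6.3.** *If $1<p\le2$, then $\mathcal R^{\rm fix}\ge cE_6$.*

*Proof.* Let $j$ be the smallest scale with $2^{jd}\ge2m^{p'/2}$. Let $\Pi$ be the orthogonal projector in $\mathbb R^{N_j}$ onto the row space of the restriction of $P_m\mathbf A$ to this scale. Its trace is at most $m$, so some coordinate vector $e_\lambda$ satisfies $\|\Pi e_\lambda\|^2\le m/N_j\le1/2$.

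The vector $v=e_\lambda-\Pi e_\lambda$ lies in the kernel of $P_m\mathbf A$, and

$$\|v\|^2\ge\tfrac12,\qquad\|v\|_p\le1+N_j^{1/p-1/2}\sqrt{m/N_j}\le2.$$

The two solutions $\pm2^{-j\varsigma-1}v\in\mathcal B_1$ generate the same law of the data. For one of them, the error is at least $2^{-j\varsigma-1}\|v\|\ge cE_6$ with probability at least $1/2$. □

### 6.2 The parameter choice and the optimal rate

We can now prove the main result. Recall that (5), (6), $\beta>0$, $0<p\le2$ and $\varsigma>0$ are assumed. In particular, $p\le1$ implies $s>d/2$.

**Theorem 6.4.** *The following relations hold for all $0<\sigma\le\varrho$ and all $m$ and $n$, with constants independent of $\sigma$, $m$ and $n$.*

*(a) For random devices, $\mathcal R^{\rm ran}(\sigma,m,n)\asymp E$.*

*(b) For fixed devices, $\mathcal R^{\rm fix}(\sigma,m,n)\asymp E$ if $s>d/2$, and $\mathcal R^{\rm fix}(\sigma,m,n)\asymp\max\{E,E_6\}$ if $s<d/2$.*

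*(c) For sequential devices, $\mathcal R^{\rm seq}(\sigma,m,n)\asymp E$ if $s\ne s_1$.*

*In each case the order is attained by the Tikhonov minimizer (8). More precisely, let $\varepsilon$ be the stated rate multiplied by a sufficiently large constant $C_*$. If $\varepsilon\le1/2$, one may use a device from Lemma 5.3 and the weights*

$$w_j=\tfrac49A_l^2C_1\,\varrho\,\delta^2\,\frac{\ell_j}{t_j}\quad(J<j\le K),\qquad w_j=\varrho\,\bar w_j\quad\text{otherwise}. \tag{24}$$

*If $\varepsilon>1/2$, any device and any weights attain the order.*

*Proof.* The lower bounds are Propositions 6.1–6.3, since $E_4=E_4'$ for $s\ne s_1$. The upper bound in (c) follows from that in (a). If $\varepsilon>1/2$, the upper bounds follow from $\rho_K\le1$. So let $\varepsilon\le1/2$ and $\varrho=1$. We verify the hypotheses of Theorem 5.4. The constants below do not depend on $C_*\ge1$.

Take $m_j=N_j$ and $f_j=1$ on the coarse scales, and $m_j=0$ on the fine scales. On the intermediate scales take $f_j=C_1\theta_j$ and

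$$m_j=\min\big\{N_j,\ \lceil C_1k_j\ell_j+f_jN_j+m_j'\rceil\big\}, \tag{25}$$

where $m_j'=0$ in case (a) and $m_j'=\varepsilon^{-2}2^{j(d-2s)}$ in case (b). With the weights (24), conditions (H1)–(H3) hold, and so does (H4) in case (b). It remains to show that, for large $C_*$,

$$K\le j_n,\qquad\theta_J\le1,\qquad f_j\le1,\qquad\sum_jm_j\le m.$$

Note that $f_j\le1$ and (25) imply $f_j\le m_j/N_j$, as Definition 5.2 requires.

*The discretization level.* From $\varepsilon\ge C_*E_5$ we get $2^{Kd}=\varepsilon^{-d/\varsigma}\le C_*^{-d/\varsigma}n$. This is at most $2^{j_nd}$ for large $C_*$.

*The numbers $\theta_j$.* Since $\varepsilon\ge E_2\ge\delta$, we have $\ell_K\le CL$. The inequalities $\varepsilon\ge C_*E_i$ for $i=2,3,4$ give, in this order,

$$\begin{aligned}\theta_J&=\delta^2\varepsilon^{-2(s+\beta+d/2)/s}\le C_*^{-2},\\ \theta_K&=\delta^2\ell_K\,\varepsilon^{-2(\varsigma+\beta)/\varsigma}\le CC_*^{-2},\\ \theta_K2^{Kd}&=\delta^2\ell_K\,\varepsilon^{-2/\vartheta}\le CC_*^{-2}L^{1-2\nu}m.\end{aligned} \tag{26}$$

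On the intermediate scales, $\theta_j=\theta_J\ell_j2^{2(\beta-\kappa)(j-J)}$. This is at most $C\theta_J$ if $\kappa>\beta$, and at most $\theta_K$ if $\kappa\le\beta$. Hence $f_j=C_1\theta_j\le1$ for large $C_*$.

*The number of measurements.* Sums without a range run over the intermediate scales. By (11) and $\varepsilon\ge C_*E_1$,

$$\sum_{j\le J}N_j+\sum k_j\ell_j\le C2^{Jd}\le CC_*^{-d/s}m.$$

If $s>s_1$, then $2\kappa>2\beta+d$ and

$$\theta_jN_j\le C\theta_J2^{Jd}\,\ell_j\,2^{-(2\kappa-2\beta-d)(j-J)}. \tag{27}$$

Thus $\sum\theta_jN_j\le C2^{Jd}$. If $s\le s_1$, then $2\kappa\le2\beta+d$ and

$$\theta_jN_j\le\frac{\ell_K}{\ell_j}\theta_jN_j\le C\theta_K2^{Kd}\,2^{-(2\beta+d-2\kappa)(K-j)}. \tag{28}$$

For $s<s_1$ the right-hand sides form a geometric series, and $\nu=1/2$. For $s=s_1$ there are at most $\ell_K\le CL$ equal terms, and $\nu=1$. In both cases (26) bounds their sum by $CC_*^{-2}m$.

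In case (b) we also have to sum the $m_j'$. If $s>d/2$, then $\sum m_j'\le C\varepsilon^{-2}2^{J(d-2s)}=C2^{Jd}$. If $s<d/2$, then $\varepsilon\ge C_*E_6$ gives

$$\sum m_j'\le C\varepsilon^{-2}2^{K(d-2s)}=C\varepsilon^{-2d/(\varsigma p')}\le CC_*^{-2d/(\varsigma p')}m.$$

The rounding in (25) costs at most a factor $2$, since $C_1k_j\ell_j\ge1$. Hence $\sum_jm_j\le m$ for large $C_*$. Theorem 5.4 and (14) complete the proof. □

**Remark 6.5.** In the two excluded cases we determine the order only up to a logarithmic factor. For $s=s_1$, the error $\mathcal R^{\rm seq}$ lies between the bound of Proposition 6.1 and $CE$. For $s=d/2$ we have $\sum m_j'\le\ell_K\varepsilon^{-2}$ and $\ell_K\le C\ln(em)$, so the same proof gives

$$cE\le\mathcal R^{\rm fix}\le C\max\big\{E,\sqrt{\ln(em)/m}\big\}.$$

**Remark 6.6.** Random solutions, as in the models (MI) and (MII) of [16], are covered as well. If $\mathbf x^\dagger$ is independent of seed and noise, then conditioning on it in (16) gives, in case (a),

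$$\rho_K(x^{\rm MAP},\mathbf x^\dagger)\le CE+\mathbb P(\|\mathbf x^\dagger\|_{B^s_p}>\varrho).$$

The weights (24) are not exactly those of a Besov norm. A Besov prior with a single regularization parameter loses at most a logarithmic factor in one term.

**Corollary 6.7.** *Let $\tilde s=\max\{-\beta,\ d/2-\kappa\}$. If $s>s_1$ or $s\le s_0$, the rates in Theorem 6.4 (a) and (b) are attained with the $B^{\tilde s}_1$ prior, a suitable $\hat\alpha$ and a suitable device. If $s_0<s\le s_1$, the same upper bounds hold with $E_2$ replaced by $E_2'=(\delta\sqrt L)^{s/(s+\beta+d/2)}$.*

*Proof.* We keep (25) and change the numbers $f_j$ on the intermediate scales.

If $s>s_1$, take $f_j=2^{-(\kappa+d/2-\beta)(j-J)}\le1$. Then $\sum f_jN_j\le C2^{Jd}$ and

$$\theta_j/f_j=\theta_J\ell_j2^{-(\kappa-\beta-d/2)(j-J)}\le CC_*^{-2}.$$

Moreover $4\gamma_j^2t_j=\bar w_j$. So Theorem 5.4 applies with $w_j=\bar w_j$ on all scales, which are the weights of $B_1^{-\beta}$.

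If $s\le s_1$, enlarge $\varepsilon$ so that also $\varepsilon\ge C_*E_2'$. For $s\le s_0$ this changes nothing, because then $\varsigma/(\varsigma+\beta)\le s/(s+\beta+d/2)$ and so $E_2'\le E_3$. Take $f_j=C_1\theta_j\ell_K/\ell_j$. This is monotone in $j\in[J,K]$, and by the identities in (26) its values at both ends are at most $CC_*^{-2}\le1$. The sum $\sum f_jN_j$ is controlled by (28).

Now $4\gamma_j^2t_j=\frac49A_l^2C_1\delta^2\ell_K/t_j$ has the form $\hat\alpha2^{-\kappa j}$, and we use this formula for $w_j$ on all scales. At $j=J$ it equals $f_J\bar w_J\le\bar w_J$. Since $\kappa\le\beta+d/2$, we get $w_j\le\bar w_j$ for all $j\le J$. So Theorem 5.4 applies again. □

The device in Theorem 6.4 depends on the noise level and on the smoothness class. At the price of at most a logarithmic factor, one device serves for all of them.

**Corollary 6.8.** *For given $m$ and $n$ there is a random device, independent of $\sigma,\varrho,s,p$, for which (8) with suitable weights satisfies, uniformly in $\mathbf x^\dagger\in\mathcal B_\varrho$,*

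$$\rho_K(x^{\rm MAP},\mathbf x^\dagger)\le\begin{cases}CE,&s>s_1,\\ C\max\big\{E,\ (\delta\sqrt{L\ln(en)/m})^{\vartheta}\big\},&s\le s_1.\end{cases}$$

*The weights still depend on $\sigma,\varrho,s,p$.*

*Proof.* Put $j_m=d^{-1}\log_2m$ and

$$M_j=\frac m8\Big(\frac1{(1+|j-j_m|)^2}+\frac1{j_n+1}\Big),\qquad m_j=\min\{N_j,\lfloor M_j\rfloor\},\qquad f_j=\frac{m_j}{N_j}.$$

Since $\sum_{j\le j_n}M_j\le m$, this is an allocation. Let $\varepsilon$ be $C_*$ times the asserted rate, and assume as before that $\varepsilon\le1/2$. Take $w_j=\bar w_j$, $4\gamma_j^2t_j$ and $\infty$ on the coarse, intermediate and fine scales, respectively.

As in the proof of Theorem 6.4, we have $K\le j_n$, $\theta_J\le1$ and $C_1\theta_j\le1$. It therefore suffices to show that $M_j\ge N_j$ on the coarse scales and $M_j\ge2C_1(k_j\ell_j+\theta_jN_j)$ on the intermediate ones.

Let $a=j_m-J$. Then $a\ge s^{-1}\log_2C_*$ and $2^{Jd}=m2^{-ad}$. The numbers $N_j$ on coarse scales and $k_j\ell_j$ on intermediate scales are bounded by $C2^{Jd}2^{-c|j-J|}$. By (27), so is $\theta_jN_j$ if $s>s_1$. Since $1+|j-j_m|\le(1+a)(1+|j-J|)$, this bound is at most $C(1+a)^22^{-ad}M_j$.

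If $s\le s_1$, then (28) and the choice of $\varepsilon$ give $\theta_jN_j\le CC_*^{-2}m/\ln(en)\le CC_*^{-2}M_j$. In all cases the factor in front of $M_j$ tends to zero as $C_*\to\infty$. □

Finally we return to the discrete setting of [16]. There the device is prescribed, the matrix $A$ itself satisfies the smoothing condition, and the solution lies in $\mathcal X_n$. This forces $m\ge n$. After a change of the norm in the residual, our estimate applies and the method becomes a form of wavelet–vaguelette shrinkage [11].

**Corollary 6.9.** *Let $P_m$ be any fixed device with $\|Ax\|\ge A_l\|Dx\|$ on $\mathbb R^n$, and put $W=\frac13A_lDA^+$, where $A^+$ is the pseudoinverse. Replace the residual in (8) by $\|W(Ax-y^\sigma)\|^2$. Then, with suitable weights and for all $\mathbf x^\dagger\in\mathcal B_\varrho\cap\mathcal X_n$,*

$$\rho_K(x^{\rm MAP},\mathbf x^\dagger)\le C\min\big\{\max\{E_2,E_3\},\ \delta n^{\beta/d}\sqrt{n+L}\big\}\le C\big(\delta\sqrt{m+L}\big)^{\frac\varsigma{\varsigma+\beta}}.$$

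*Proof.* We have $\|W\|\le1$, and $WA$ is the block matrix that belongs to $m_j=N_j$ and $f_j=1$, with $R=0$. In the proof of Theorem 5.4 the noise enters only through (12). Those bounds persist for $W\xi$, since replacing $U$ by $UW$ increases neither norm. The condition $K\le j_n$ served only to control the part of $\mathbf x^\dagger$ outside $\mathcal X_n$, which is now zero. The inequalities $\theta_J\le1$ and $C_1\theta_j\le1$ needed only $\varepsilon\ge C_*\max\{E_2,E_3\}$. With $w_j=\infty$ on the fine scales, this gives the first bound in the minimum.

For the second bound take $w_j=2\gamma_j^2\delta$, that is, soft thresholding at level $\delta$. The error is at most $\delta\sqrt n+C\delta n^{\beta/d}\|W\xi\|$. By (12), $\|W\xi\|\le\sqrt n+\sqrt{2L}$ outside an event of probability $e^{-L}\le\delta$.

For the last inequality put $\omega=\delta\sqrt{m+L}$ and write $E_2=2^{-J_0s}$. We always have $E_3\le\omega^{\varsigma/(\varsigma+\beta)}$. If $m+L\ge2^{J_0d}$, then $\omega\ge2^{-J_0(s+\beta)}$, and so $E_2\le\omega^{\varsigma/(\varsigma+\beta)}$ because $\varsigma\le s$. Otherwise $n\le2^{J_0d}$ and $\omega\le2^{-J_0(\varsigma+\beta)}$, and so $\delta n^{\beta/d}\sqrt{n+L}\le2^{J_0\beta}\omega\le\omega^{\varsigma/(\varsigma+\beta)}$. □

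## 7 The number of measurements, and an example for $p=1$

Let $E_\infty=\max\{E_2,E_3\}$ be the rate for unlimited $m$ and $n$. It has the order of $E_2$ if $s>s_0$ and of $E_3$ if $s\le s_0$. Theorem 6.4 tells us how many measurements are needed to reach it.

**Corollary 7.1.** *Let $\sigma\to0$, and let $m$ and $n$ depend on $\sigma$. Then $\mathcal R^{\rm ran}=\mathcal O(E_\infty)$ if and only if $nE_\infty^{d/\varsigma}$ and $m/m^*$ stay bounded away from zero, where*

$$m^*=\begin{cases}E_\infty^{-d/s},&s>s_1,\\ L^{2\nu}E_\infty^{-(2\beta+d)(1/\varsigma-1/s)},&s_0<s\le s_1,\\ E_\infty^{-d/\varsigma},&s\le s_0.\end{cases}$$

*Proof.* The condition on $n$ is equivalent to $E_5=\mathcal O(E_\infty)$. The conditions $E_1=\mathcal O(E_\infty)$ and $E_4=\mathcal O(E_\infty)$ say that $m$ is at least of order $E_\infty^{-d/s}$ and $\delta^2L^{2\nu}E_\infty^{-2/\vartheta}$, respectively.

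If $s\le s_0$, the latter expression has order $E_\infty^{-d/\varsigma}\ge E_\infty^{-d/s}$. If $s>s_0$, it has order $L^{2\nu}E_\infty^{-(2\beta+d)(1/\varsigma-1/s)}$. In that case the identity

$$(2\beta+d)\Big(\frac1\varsigma-\frac1s\Big)-\frac ds=\frac{d(s_1-s)}{s\varsigma}$$

decides which of the two requirements is stronger. □

For $s>s_1$, noisy data thus need no more measurements than exact data need for the same accuracy. For $s\le s_0$, the number of measurements must be of the order of the necessary number of basis functions, so compression brings no gain. For every $s<s_1$, the choice $m\asymp E_\infty^{-d/s}$ with large $n$ makes $E_4$ larger than all other terms by a power of $\delta$.

We now compare with the bound of [16]. With its dependence on $m$ made explicit and the truncation error added, that bound is at least of order

$$(\delta\sqrt m)^{\frac\varsigma{\varsigma+\beta}}+n^{-\varsigma/d},\qquad m\ge n.$$

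The minimum of this expression has order $\delta^\vartheta$ and is taken at $m\asymp n\asymp\delta^{-d/(\varsigma+\beta+d/2)}$. Keep this value of $m$ and let $n$ be large. For every $p<2$, each term in (21) is then smaller than $\delta^\vartheta$ by a positive power of $\delta$. So Theorem 6.4 gives a strictly better exponent from the same number of measurements.

As an example, take $d=p=s=\beta=1$, the parameter values of the one-dimensional experiment in [16]. Then $\varsigma=1/2$, $s_0=3/2$ and $s_1=2$. With $\tilde\delta=\delta\sqrt L$ and $n\ge\tilde\delta^{-2/3}$, all three minimal errors have the order

$$\begin{cases}m^{-1},&m\le\tilde\delta^{-2/7},\\ \tilde\delta^{1/4}m^{-1/8},&\tilde\delta^{-2/7}\le m\le\tilde\delta^{-2/3},\\ \tilde\delta^{1/3},&m\ge\tilde\delta^{-2/3}.\end{cases}$$

The bound of [16] gives at best $\delta^{1/4}$, at $m\asymp\delta^{-1/2}$. For this $m$ the optimal order is $\delta^{5/16}L^{1/8}$. Combining only the rates for exact data and for white noise would suggest $\delta^{1/3}L^{1/6}$, which no device and no estimator can achieve.

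## 8 Conclusions

Under the two-sided smoothing condition (6), we have determined the minimal Ky Fan error on Besov balls jointly in the noise level, the number of orthonormal measurements and the number of basis functions. Tikhonov regularization with a weighted $\ell_1$ penalty attains it for suitably constructed measurements. For random devices the result covers all $0<p\le2$ and $\varsigma>0$, including the logarithmic factors. A logarithmic gap remains for fixed devices at $s=d/2$ and for sequential devices at $s=s_1$. The weights are chosen a priori, and we do not claim that the $B^s_p$ penalty used in [16] attains the same rate.
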